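# Monotone-Transformable Problems and a Four-Dimensional Obstruction to the Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Cruz Neto, Ferreira, Lucambio Pérez and Németh find a singularity of a vector field by choosing a Hadamard metric that makes the field monotone and running the proximal point algorithm. We study what happens when other complete metrics are allowed, for smooth fields with exactly one singularity. On a simply connected manifold of dimension at most three, every such field that is monotone for a complete metric is monotone for a conformal Hadamard metric. This bound is sharp. For every $n\ge4$ we construct such a field on $\mathbb R^n$ that is monotone for a complete metric and that, in *every* metric making it monotone, has a periodic orbit which is a geodesic. For every choice of parameters, some proximal sequence stays on this orbit. We also prove, in all dimensions, that if the field is monotone for a complete metric in which all proximal subproblems are uniquely solvable, then it is monotone for a Hadamard metric.

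## 1 Introduction

The singularities of a vector field do not depend on a metric, but its monotonicity does. Given the problem

$$\text{Find } p\in M\text{ such that } X(p)=0, \tag{1}$$

one may therefore look for a Riemannian metric on $M$ in which $X$ is monotone. We call such a metric *admissible*. Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [4] showed that an admissible Hadamard metric is enough to solve (1). For bounded parameters $\lambda_k>0$, the proximal iteration

$$\exp_{p_{k+1}}\!\big(\lambda_k^{-1}X(p_{k+1})\big)=p_k \tag{2}$$

is then well defined, and it converges from every starting point if (1) has a solution. They conclude by asking whether the method extends to more general Riemannian settings.

For a prescribed metric it is easy to make the method fail.

**Problem 1.1.** In (1) let $M=\mathbb R^2$ and $X(p_1,p_2)=(-p_2,p_1)$.

Every metric of revolution $dr^2+f(r)^2d\theta^2$ is admissible. If $f'(1)=0$, then the orbit $r=1$ is a geodesic, and (2) can travel along it forever. But this only shows that the metric was badly chosen, since the method converges in the Euclidean metric. In the approach of [4] the metric is at our disposal. The relevant question is whether, among the complete admissible metrics, there is always one in which the method works.

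Call $X$ *monotone-transformable* if it has a complete admissible metric, and *Hadamard-transformable* if it has an admissible Hadamard metric. For monotone-transformable fields with exactly one singularity we prove the following.

1. If $M$ is simply connected and $\dim M\le3$, then $X$ is Hadamard-transformable. In every dimension, so is a field that is strictly monotone for a complete metric (Theorem 2).

2. If, in some complete admissible metric, (2) determines $p_{k+1}$ uniquely for all $p_k$ and all $\lambda_k>0$, then $X$ is Hadamard-transformable (Theorem 3). The same holds if all proximal sequences converge to the singularity for one choice of parameters, provided that $\|X\|$ is coercive or the recurrent points of the flow form a compact set (Theorem 4).

3. For every $n\ge4$ there is such a field on $\mathbb R^n$ for which, in every admissible metric and for all parameters $\lambda_k>0$, some proximal sequence stays on a nonconstant periodic orbit (Theorem 5).

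By item 2, the convergence theorem of [4], with its assertion that the iteration is well defined, already covers every problem with a unique solution that an extension to complete manifolds could cover. By items 1 and 3, on $\mathbb R^n$ it covers all monotone-transformable problems with a unique solution exactly when $n\le3$. We also give an algebraic example of divergence, for parameters bounded away from zero. There $X$ is linear and $M$ is a cubic diffeomorphic to $\mathbb R^6$ (Theorem 6).

The algorithm has been extended to set-valued fields on Hadamard manifolds and Hadamard spaces [12, 3]. Outside nonpositive curvature, convergence has been obtained under upper curvature bounds with size restrictions [13, 7], and for functions with the Kurdyka–Łojasiewicz property [1]. In these works the metric is given. The existence of a metric making a function convex was studied by Wang and Ye [17]. Closest to our question, Boumal, Criscitiello and Rebjock [2] proved that a smooth globally Polyak–Łojasiewicz function on $\mathbb R^n$ is convex for a complete metric. This metric can be taken flat exactly when the set of minimizers is diffeomorphic to a Euclidean space. That obstruction disappears when the solution is unique. We know of no earlier example in which the proximal point method fails in all admissible metrics.

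The topological ingredient of item 3 is classical. It is a circle action on the 4-sphere in which a finite subgroup fixes a knotted 2-sphere. Such actions come from the work of Zeeman [20], Giffen [8] and Pao [15], and we include a direct construction of the one we need. Grove and Wilking [9] showed that these knotted actions preserve no metric of nonnegative curvature. Here the knot will force a closed geodesic, with no assumption on curvature.

## 2 Basic Concepts

We refer to [16] for the Riemannian geometry used below. The manifold $M$ is connected and has dimension $n\ge2$. (On $\mathbb R$, every complete metric is a Hadamard metric.) Metrics and vector fields are smooth. A *Hadamard metric* is a complete metric of nonpositive sectional curvature on a simply connected manifold.

A field $X$ is *monotone* for a metric $g=\langle\cdot,\cdot\rangle$ if $\langle X(\gamma(t)),\gamma'(t)\rangle$ is nondecreasing along every geodesic $\gamma$. It is *strictly monotone* if this function is strictly increasing along every nonconstant geodesic. Monotonicity is equivalent to $\langle\nabla_vX,v\rangle\ge0$ for all tangent vectors $v$, that is, to $\mathcal L_Xg\ge0$, where $\mathcal L$ is the Lie derivative.

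A *Lyapunov function* is a smooth function $f$ on an open subset of $M$ with $Xf\ge0$. Since

$$\mathcal L_X(fg)=(Xf)\,g+f\,\mathcal L_Xg, \tag{3}$$

the product of an admissible metric and a positive Lyapunov function on $M$ is admissible.

Let $g$ be complete and admissible, and let $\varphi_t$ be the flow of $-X$. For $t\ge0$ the differential of $\varphi_t$ does not increase norms. In particular, $\|X\|$ is nonincreasing along the flow. Hence $\varphi_t$ is defined on all of $M$ for $t\ge0$, and it is nonexpansive.

Put $E_\lambda(p)=\exp_p(\lambda^{-1}X(p))$. A *proximal sequence* with parameters $\lambda_k>0$ is a sequence satisfying (2), that is, $E_{\lambda_k}(p_{k+1})=p_k$. Monotonicity along the geodesic $s\mapsto\exp_p(sX(p))$ gives

$$\|X(p)\|\le\|X(q)\|,\qquad d(p,q)\le s\|X(q)\|\qquad\text{if } q=\exp_p(sX(p)),\ s\ge0. \tag{4}$$

**Theorem 1** ([4, Section 5.2]). *Let $X$ be a monotone field with a singularity on a Hadamard manifold. Then $E_\lambda$ is bijective for every $\lambda>0$, and every proximal sequence with bounded parameters converges to a singularity.*

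## 3 Monotone Vector Fields With One Singularity

In this section $X$ has exactly one singularity $z$, and $g$ is a complete admissible metric. Let $A:T_zM\to T_zM$ be the derivative of $X$ at $z$. Let $\Lambda$ be the largest $A$-invariant subspace on which all eigenvalues of $A$ are nonzero and purely imaginary. Neither depends on $g$.

Put $\rho=\frac12d^2(\cdot,z)$. The flow is nonexpansive and fixes $z$, so $\rho$ is a Lyapunov function off the cut locus of $z$.

### 3.1 The Recurrent Set

The *recurrent set* of $X$ is

$$S=\{p\in M:\ \varphi_{t_j}(p)\to p\text{ for some sequence }t_j\to\infty\}.$$

It is also independent of $g$. The first lemma is a version of a standard fact on nonexpansive semigroups; compare [5, 6].

**Lemma 1.**

1. *There is a nonexpansive retraction of $M$ onto $S$. In particular, $S$ is closed, and any two of its points are joined by a minimizing geodesic contained in $S$.*
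2. *$d(\varphi_t(p),S)$ decreases to $0$ as $t\to\infty$, uniformly for $p$ in compact sets.*
3. *Each $\varphi_t$ maps $S$ isometrically onto itself.*

*Proof.* By the Arzelà–Ascoli theorem there are $s_j>0$ with $s_{j+1}\ge3s_j$ such that $\varphi_{s_j}$ converges locally uniformly to a map $\Phi_1$. Put $t_j=s_{j+1}-s_j$. Along a subsequence, $\varphi_{t_j}\to\Theta$ and $\varphi_{t_j-s_j}\to\Phi_2$ locally uniformly. Then $\Theta\circ\Phi_1=\Phi_1$ and $\Theta=\Phi_1\circ\Phi_2$, so $\Theta\circ\Theta=\Theta$. Thus $\Theta$ is a nonexpansive retraction onto its fixed point set $S'$, which is closed and contained in $S$.

Since $\Theta$ commutes with the flow, $\varphi_t(S')\subset S'$. Hence $d(\varphi_t(p),S')$ is nonincreasing in $t$. It tends to zero along the chosen subsequence, locally uniformly in $p$. This proves that $S=S'$, and it proves 2. The image under $\Theta$ of a minimizing geodesic between points of $S$ has the same endpoints and no greater length. This proves 1.

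For $p,q\in S$, the function $d(\varphi_t(p),\varphi_t(q))$ is nonincreasing and tends to $d(p,q)$ along the subsequence, so it is constant. Finally, $\varphi_t$ maps each compact set $S\cap\{\rho\le c\}$ isometrically into itself, and such a map is onto. □

**Lemma 2.** *Let $\gamma(s)=\exp_z(sv)$, $0\le s\le r$, be a minimizing geodesic contained in $S$, where $r>0$ and $\|v\|=1$. Then $v\in\Lambda$ and, for all $t\ge0$,*

$$\|e^{-tA}v\|=1,\qquad \varphi_t(\gamma(s))=\exp_z(se^{-tA}v). \tag{5}$$

*Proof.* By Lemma 1, $\varphi_t\circ\gamma$ is a minimizing geodesic of unit speed. Its initial velocity is $e^{-tA}v$, which gives (5).

Let $N$ be the common kernel of the positive semidefinite forms $\|w\|^2-\|e^{-tA}w\|^2$, $t\ge0$. It is an $A$-invariant subspace containing $v$, and $A$ is skew-symmetric on it. Thus $N=(N\cap\ker A)\oplus A(N)$, with $A(N)\subset\Lambda$. Let $T$ be the closure of $\{e^{-tA}|_N:t\ge0\}$, a compact group. The component of $v$ in $\ker A$ is the Haar average $v_0=\int_T\tau v\,d\tau$. We must show that $v_0=0$.

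We use the center of mass [10]. For small $s>0$ put

$$f(q)=\int_T d^2\big(q,\exp_z(s\tau v)\big)\,d\tau.$$

By (5), nonexpansiveness and the invariance of Haar measure, $f(\varphi_t(q))\le f(q)$. Since $f(z)=s^2$, the minimizers of $f$ lie in the closed ball of radius $2s$ about $z$, on which $f$ is strictly convex. So $f$ has a unique minimizer. It is fixed by the flow and therefore equals $z$. Hence $0=\operatorname{grad}f(z)=-2sv_0$. □

### 3.2 Lyapunov Functions and Hadamard Metrics

A Lyapunov function $V:M\to[0,\infty)$ will be called *regular* if it is proper, $z$ is its only critical point, and its Hessian at $z$ is positive definite.

Conformal factors built from Morse functions were used by Yuan [18] to produce negative curvature. By (3), a Lyapunov function lets us do this while keeping $X$ monotone.

**Lemma 3.** *If $X$ has a regular Lyapunov function $V$, then $g$ is conformal to an admissible Hadamard metric.*

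*Proof.* We may assume $V(z)=0$. The flow of $-\operatorname{grad}V$ carries every loop into a small ball about $z$, so $M$ is simply connected.

Consider $\tilde g=e^{2\chi(V)}g$, with $\chi$ smooth, nonnegative and increasing. This metric is admissible by (3), and it is complete because $\tilde g\ge g$. Let $\sigma$ be a tangent plane, and let $a$ and $b$ be the norms of the components of $\operatorname{grad}V$ in $\sigma$ and $\sigma^\perp$. The formula for sectional curvature under a conformal change reads

$$e^{2\chi(V)}\tilde K(\sigma)=K(\sigma)-\chi'\operatorname{tr}_\sigma\operatorname{Hess}V-\chi''a^2-(\chi')^2b^2. \tag{6}$$

Choose $\delta,c>0$ with $\operatorname{Hess}V\ge cg$ on $\{V\le\delta\}$. Since $V$ is regular, there is a smooth nondecreasing function $C\ge1$ on $[0,\infty)$ such that, for all planes $\sigma$,

$$2c\,C(V)>|K(\sigma)|\quad\text{on }\{V\le\delta\},$$

$$C(V)\,\|\operatorname{grad}V\|^2>|K(\sigma)|+2\|\operatorname{Hess}V\|\quad\text{on }\{V\ge\delta\}.$$

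Take $\chi(0)=0$ and $\chi'(s)=\exp\big(C(s)+\int_0^sC\big)$. Then $\chi'\ge C$ and $\chi''\ge C\chi'$. On $\{V\le\delta\}$ the right side of (6) is at most $|K(\sigma)|-2c\chi'<0$. On $\{V\ge\delta\}$ it is at most

$$\chi'\big(|K(\sigma)|+2\|\operatorname{Hess}V\|-C(V)\|\operatorname{grad}V\|^2\big)<0.\qquad\square$$

The next lemma reduces the construction of $V$ to a neighborhood of $S$. It uses integrals along orbits, as in Massera's converse Lyapunov theorem [14].

**Lemma 4.** *Let $W$ be a Lyapunov function on a neighborhood of $S$. Suppose that $W|_S$ is nonnegative and proper, that $dW\ne0$ at every point of $S\setminus\{z\}$, and that $W$ has a nondegenerate minimum at $z$. Then $X$ has a regular Lyapunov function.*

*Proof.* After adding $1$ and multiplying by a cutoff function, we may assume that $W$ is smooth and nonnegative on $M$, with $XW\ge0$ on an open set $U\supset S$. Shrink $U$ so that for each $p\in U$ there is $q\in S$ with $d(p,q)<1$ and $W(p)>W(q)-1$. Then every set $U\cap\{W\le c\}$ is bounded.

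For a smooth function $b\ge0$ on $M$ whose support misses $S$, put

$$I_b(p)=\int_0^\infty b(\varphi_t(p))\,dt.$$

Orbits starting in a compact set stay in a compact ball. The part of $\operatorname{supp}b$ in this ball has positive distance from $S$. By Lemma 1, the integrand therefore vanishes for large $t$, locally uniformly in $p$. So $I_b$ is smooth, vanishes near $S$, and satisfies $XI_b=b$.

Let $C_j=\{p\notin U:j\le d(p,z)\le j+1\}$. Choose smooth functions $b_j\ge0$, positive on $C_j$, whose supports are compact, miss $S$, and form a locally finite family. Scale them so that $b_j\ge|XW|$ and $I_{b_j}\ge d(\cdot,z)$ on $C_j$. With $b=\sum_jb_j$, the function $W+I_b$ is a proper Lyapunov function on $M$ that equals $W$ near $S$.

Next choose smooth functions $c_j\ge0$ with compact supports in $M\setminus S$ such that the sets $\{c_j>0\}$ cover $M\setminus S$. If $\varepsilon_j>0$ decrease fast enough, then $L=\sum_j\varepsilon_jI_{c_j}$ converges with all derivatives on compact sets. The function $L$ vanishes with all derivatives on $S$, and $XL>0$ off $S$.

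Put $V=W+I_b+L$. It is proper, and it has no critical point off $S$ because $XV>0$ there. On $S$ it has the same derivatives as $W$. Hence it is regular. □

### 3.3 Dimensions Two and Three

**Theorem 2.** *Let $X$ have exactly one singularity, and let $g$ be a complete admissible metric. Then $g$ is conformal to an admissible Hadamard metric in each of the following cases.*

1. *$X$ is strictly monotone for $g$.*
2. *$M$ is simply connected and $A$ has at most two nonzero purely imaginary eigenvalues, counted with multiplicity.*

*The second case includes all simply connected manifolds of dimension at most three.*

*Proof.* By Lemmas 3 and 4 it suffices to construct $W$. If $S=\{z\}$, take $W=\rho$ near $z$.

Suppose that $S\ne\{z\}$. Then $S$ contains a nonconstant minimizing geodesic $\gamma$ issuing from $z$. Since $\rho$ is constant on orbits in $S$, we have $\langle X(\gamma(s)),\gamma'(s)\rangle=0$ for small $s$. This is impossible in case 1.

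In case 2, Lemma 2 shows that $\Lambda$ is a plane and that $t\mapsto e^{-tA}\gamma'(0)$ runs through a whole circle of $\Lambda$ centered at $0$. Let $r=d(\cdot,z)$ and $r_1=\sup_Sr\in(0,\infty]$. The supremum is attained if it is finite. By Lemmas 1 and 2,

$$S=\{\exp_zw:\ w\in\Lambda,\ \|w\|\le r_1\},$$

and $r(\exp_zw)=\|w\|$ for these $w$. In particular, the points of $S$ with $r<r_1$ are not cut points of $z$. If $r_1=\infty$, we can again take $W=\rho$.

Let $r_1<\infty$. For $0<s\le r_1$, the set $\Gamma_s=S\cap\{r=s\}$ is a nonconstant periodic orbit. The map $\exp_z$ embeds the open disc of radius $r_1$ in $\Lambda$, and it maps the boundary circle onto $\Gamma_{r_1}$ by a covering of some degree $m\ge1$. So $\pi_1(S)=\mathbb Z/m\mathbb Z$. Since $S$ is a retract of the simply connected manifold $M$, we have $m=1$.

Thus the curves $\Gamma_s$, $r_1/2\le s\le r_1$, form a compact smooth family of embedded circles. They have tubular neighborhoods of a common radius. Choose $\varepsilon>0$ so small that, for $r_0=r_1-3\varepsilon$, the function $d(\cdot,\Gamma_{r_0})$ is smooth wherever its value lies in $(0,4\varepsilon)$.

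Take smooth nondecreasing functions $\alpha$ on $[0,\infty)$ and $\beta$ on $\mathbb R$ such that:

- $\alpha(s)=s^2$ near $0$, $\alpha'>0$ on $(0,r_0+2\varepsilon)$, and $\alpha$ is constant afterwards;
- $\beta=0$ on $(-\infty,\varepsilon]$ and $\beta'>0$ on $(\varepsilon,\infty)$.

Define

$$W=\begin{cases}\alpha(r),& r\le r_0,\\ \alpha(r)+\beta\big(d(\cdot,\Gamma_{r_0})\big),& r>r_0.\end{cases}$$

This function is smooth near $S$, because $\alpha(r)$ is constant near $\Gamma_{r_1}$ and the term with $\beta$ vanishes near $\Gamma_{r_0}$. It is a Lyapunov function there, because the distances to $z$ and to $\Gamma_{r_0}$ do not increase along the flow.

On $S$ we have $W=\alpha(r)+\beta(r-r_0)$, by the triangle inequality. The radial derivative of this function is positive for $0<r\le r_1$. So Lemma 4 applies. □

Simple connectivity cannot be omitted in case 2. A rotation field of the round projective plane is monotone and has exactly one singularity.

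## 4 Problems Without a Hadamard Metric

### 4.1 The Space $\mathbb R^4$ With a Knotted Rotation

Write $\mathbb S^4=\mathbb C^2\cup\{\infty\}$, with the round metric and the isometric circle action

$$\tau_\theta(x_1,x_2)=(e^{i\theta}x_1,e^{2i\theta}x_2).$$

The orbits in $\mathbb C^2$ are the fibers of the proper surjection

$$\Pi:\mathbb C^2\to\mathbb C\times\mathbb R,\qquad \Pi(x_1,x_2)=\big(x_1^2\bar x_2,\ |x_1|^2-|x_2|^2\big).$$

The plane $Q=\{x_1=0\}$ is the preimage of the half-axis $\{0\}\times(-\infty,0]$. Off $Q$ the action is free and $\Pi$ is a submersion. Indeed, the derivative of the first component in $x_2$ is onto, and $d\Pi$ maps the vector $(x_1,-2x_2)$ to $(0,2|x_1|^2+4|x_2|^2)$. So $\Pi$ is a principal circle bundle off $Q$.

Tie a trefoil knot in the axis $\{0\}\times\mathbb R$, inside the unit ball centered at $(0,2)$. Call the resulting line $\ell$, and let $\ell_+$ be the half of $\ell$ that starts at the origin and contains the knot. Then

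$$P=\Pi^{-1}(\ell_+)\cup\{\infty\}$$

is a smooth invariant 2-sphere. Near $0$ and $\infty$ it coincides with $P_0=\{x_2=0\}\cup\{\infty\}$. The next two lemmas are known from the theory of twist-spun knots [20, 8, 15]. We prove them in the form we need.

**Lemma 5.** *The group $\pi_1(\mathbb S^4\setminus P)$ is not abelian.*

*Proof.* The map $\Pi$ makes $\mathbb S^4\setminus(P\cup Q)$ a circle bundle over $\mathbb R^3\setminus\ell$, so it induces a surjection of fundamental groups. The trefoil group $\langle a,b\mid aba=bab\rangle$ maps onto the symmetric group on three letters, with meridians going to transpositions.

By van Kampen's theorem, $\pi_1(\mathbb S^4\setminus P)$ is the quotient of $\pi_1(\mathbb S^4\setminus(P\cup Q))$ by the normal closure of the small loop $\theta\mapsto(\varepsilon e^{i\theta},1)$ around $Q$. The image of this loop under $\Pi$ is the square of a meridian, which maps to the identity permutation. Hence $\pi_1(\mathbb S^4\setminus P)$ also maps onto the symmetric group. □

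**Lemma 6.** *There is a smooth circle action $\sigma_\theta$ on $\mathbb S^4$ whose only fixed points are $0$ and $\infty$, and such that $P$ is the fixed point set of $\sigma_{2\pi/3}$. Near each fixed point there are coordinates $(\eta,\zeta)\in\mathbb C^2$ in which $\sigma_\theta(\eta,\zeta)=(e^{-3i\theta}\eta,e^{2i\theta}\zeta)$.*

*Proof.* The cylinder $P\setminus\{0,\infty\}$ is a principal circle bundle over an interval. Choose a section that follows the positive real $x_1$-axis near both ends. It gives an equivariant diffeomorphism $P\to P_0$ that is the identity near $0$ and $\infty$. We thus identify $P$ with $\mathbb S^2$, on which $\tau_\theta$ acts as the rotation $R_\theta$ about the polar axis.

Orient $P$ by this identification. Its normal bundle becomes a Hermitian line bundle that agrees with that of $P_0$ near both poles. Near the poles, let $\nu$ be the unit normal field in the direction of $\partial/\partial\operatorname{Re}x_2$. It is smooth at $\infty$, as one sees in the chart $x/|x|^2$, and it satisfies

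$$d\tau_\theta\,\nu(\xi)=e^{2i\theta}\nu(R_\theta\xi).$$

Extend $\nu$ along the chosen section, and then to all of $P$ by this formula. The normal exponential map now identifies a neighborhood of $P$ with $\mathbb S^2\times D$, where $D$ is the open unit disc, in such a way that

$$\tau_\theta(\xi,\zeta)=(R_\theta\xi,e^{2i\theta}\zeta).$$

Since $\pi_1(SO(3))$ has order two, the loop $a\mapsto R_{-2a}$, $0\le a\le2\pi$, is null-homotopic. So there is a smooth map $G:D\setminus\{0\}\to SO(3)$ with $G(se^{ia})=R_{-2a}$ for $s\le1/3$ and $G(se^{ia})=I$ for $s\ge2/3$. The formula

$$\Psi(\xi,\zeta)=(G(\zeta)\xi,\zeta),$$

extended by the identity, defines a diffeomorphism of $\mathbb S^4\setminus P$. On this set put $\sigma_\theta=\Psi\circ\tau_\theta\circ\Psi^{-1}$. For $\zeta=se^{ia}$ with $0<s<1/3$,

$$\sigma_\theta(\xi,\zeta)=\big(R_{-2(a+2\theta)}R_\theta R_{2a}\xi,\ e^{2i\theta}\zeta\big)=(R_{-3\theta}\xi,\ e^{2i\theta}\zeta).$$

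The last expression extends $\sigma$ smoothly across $P$ and gives the required coordinates at the poles. It also shows that $\sigma_{2\pi/3}$ fixes $P$ pointwise, and that the poles are the only points of $P$ fixed by the whole action. Off $P$, the map $\sigma_{2\pi/3}$ is conjugate to $\tau_{2\pi/3}$, which has no fixed point there. □

Let $Y$ be the generator of $\sigma$ on $\mathbb R^4=\mathbb S^4\setminus\{\infty\}$. Composing the coordinates of Lemma 6 with an inversion, we identify a punctured neighborhood of $\infty$ with $\{y\in\mathbb R^4:|y|>1\}$. In this chart $Y$ is linear and skew-symmetric, and $P$ is a plane through the origin.

Fix a smooth, nondecreasing, unbounded function $\psi$ that vanishes on $(-\infty,3]$ and is positive on $(3,\infty)$. Expressions containing $\psi$ and $y$ are extended by zero outside the chart.

**Problem 4.1.** For $n\ge4$, in (1) let $M=\mathbb R^4\times\mathbb R^{n-4}$ and

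$$X(x,w)=\big(Y(x)+\psi(|y|)\,y,\ w\big),$$

where $y=y(x)$, and the term $\psi(|y|)y$ is a vector field written in the chart $y$.

**Proposition 1.** *The field of Problem 4.1 has exactly one singularity, and its derivative there is invertible. Its recurrent set is compact and consists of this singularity and of periodic orbits. The field is monotone-transformable, but not Hadamard-transformable.*

*Proof.* The flow of $-X$ strictly decreases $|w|$ where $w\ne0$, and it strictly decreases $|y|$ where $|y|>3$. On the remaining set it equals $\sigma_{-t}$. Hence

$$S=\big(\mathbb R^4\setminus\{|y|>3\}\big)\times\{0\},$$

which is compact. The only singularity is $z=0$. The eigenvalues of $A$ are $\pm2i$, $\pm3i$, and $1$ with multiplicity $n-4$.

Take a metric on $\mathbb R^4$ that equals $|dy|^2$ on $\{|y|\ge2\}$, and average it over $\sigma$. The result is complete, still equals $|dy|^2$ on that set, and has $Y$ as a Killing field. The field $\psi(|y|)y$ is monotone, since its derivative $\psi I+\psi'yy^{\mathsf T}/|y|$ is positive semidefinite. So the product $g$ of this metric with the Euclidean metric of $\mathbb R^{n-4}$ is complete and admissible.

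Suppose now that there is an admissible Hadamard metric. Apply Lemmas 1 and 2 to it. Its map $\exp_z^{-1}$ sends $S$ homeomorphically onto a set $S^*\subset\Lambda$ that is star-shaped about $0$, and it conjugates $\varphi_t|_S$ to $e^{-tA}$. Since $\dim\Lambda=4$, invariance of domain shows that $S^*$ contains a closed ball $B$ of $\Lambda$ about $0$.

Regard $S$ as a subset of $\mathbb R^4$. The fixed point set $S\cap P$ of $\varphi_{2\pi/3}|_S$ corresponds to $S^*\cap\Lambda_3$, where $\Lambda_3$ is the plane of the eigenvalues $\pm3i$. The set $S^*\setminus\Lambda_3$ deformation retracts radially onto $B\setminus\Lambda_3$. Therefore $\pi_1(S\setminus P)=\mathbb Z$.

But $P$ is linear in the chart $y$, so $\mathbb S^4\setminus P$ deformation retracts onto $S\setminus P$. This contradicts Lemma 5. □

Thus both the dimension bound and the eigenvalue bound in Theorem 2 are sharp.

### 4.2 A Cubic Constraint Set With a Linear Field

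**Problem 4.2.** In (1) let

$$M=\{x\in\mathbb C^4:\ x_1+x_1^2x_2+x_3^2+x_4^3=0\},\qquad X(x)=i\,(6x_1,-6x_2,3x_3,2x_4).$$

The set $M$ is the Russell cubic, which is smooth and diffeomorphic to $\mathbb R^6$; see [19]. Every monomial in its equation has weight $6$ for the weights $(6,-6,3,2)$. So $X$ is tangent to $M$ and is a Killing field of the induced metric, which is complete. Hence $X$ is monotone-transformable. Its only singularity is $0$.

The fixed point set of $\varphi_{2\pi/3}$ is $F=M\cap\{x_4=0\}$, a manifold of real dimension four.

**Lemma 7.** *$F$ is connected, and its compactly supported cohomology group $H^3_c(F;\mathbb Z_2)$ is nonzero.*

*Proof.* The smooth surface $\tilde F=\{(a,b,c)\in\mathbb C^3:a^2c+b^2+1=0\}$ is connected, because its dense subset $\{a\ne0\}$ is isomorphic to $\mathbb C^*\times\mathbb C$. The map $(a,b,c)\mapsto(a^2,c,ab,0)$ is a proper surjection $\tilde F\to F$. Its fibers are the orbits of the free involution $(a,b,c)\mapsto(-a,-b,c)$.

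So $F$ has a connected double cover, and $H_1(F;\mathbb Z_2)\ne0$. Poincaré duality finishes the proof. □

## 5 The Proximal Point Algorithm

### 5.1 Well-Definedness of the Proximal Sequence

**Theorem 3.** *For a monotone-transformable field $X$ with exactly one singularity, the following are equivalent.*

1. *$X$ is Hadamard-transformable.*
2. *In some complete admissible metric, $E_\lambda$ is injective for arbitrarily small values of $\lambda>0$.*
3. *$X$ has a regular Lyapunov function.*
4. *Every complete admissible metric is conformal to an admissible Hadamard metric.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, Lemma 3 gives $3\Rightarrow4$, and $4\Rightarrow1$ is immediate. Assume 2 and work in that metric. We will show that $\exp_z$ is a diffeomorphism. Then $\rho$ is a regular Lyapunov function.

Suppose that $v_1\ne v_2$ are regular points of $\exp_z$ with the same image $q$. By the implicit function theorem, on a small closed ball $B$ about $z$ there are smooth fields $w_1,w_2$ with

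$$w_i(z)=v_i,\qquad \exp_pw_i(p)=q,\qquad w_1(p)\ne w_2(p)\qquad(p\in B).$$

On $\partial B$ we have $X\ne0$ and $\langle X,\operatorname{grad}\rho\rangle\ge0$. So $X|_{\partial B}$ is homotopic to the outward normal through nonvanishing fields, and it has degree one. For all small $\lambda$ the same holds for $X-\lambda w_i$, which therefore vanishes at some $p_i\in B$. Then $p_1\ne p_2$ and $E_\lambda(p_1)=q=E_\lambda(p_2)$, contrary to 2.

Thus $\exp_z$ is injective on its set of regular points. This set is open, and it is dense because conjugate points along a geodesic are isolated.

Let $\Omega\subset T_zM$ be the open domain bounded by the tangent cut locus. It consists of regular points, and $\exp_z\Omega$ is dense in $M$. If $\Omega\ne T_zM$, then the open set $\{v:\|v\|>d(z,\exp_zv)\}$ is nonempty and disjoint from $\Omega$. Its regular points have a nonempty open image, which must meet $\exp_z\Omega$. This contradicts the injectivity just proved. Hence $\Omega=T_zM$, and $\exp_z$ is a diffeomorphism. □

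**Remark 5.1.** One might require the geodesic in (2) to be minimizing. Unique solvability in this sense also makes $E_\lambda$ injective. Indeed, suppose that every $q$ has exactly one such solution $J(q)$. The map $J$ has closed graph and is locally bounded by (4), so it is continuous. It is injective because $E_\lambda\circ J$ is the identity, so its image is open by invariance of domain. Its image is also closed, being the fixed point set of $J\circ E_\lambda$. Hence $J$ is onto and $E_\lambda=J^{-1}$.

### 5.2 Convergence of the Proximal Sequence

If a nonconstant orbit in $S$ is a geodesic and $p_0$ lies on it, then

$$p_{k+1}=\varphi_{1/\lambda_k}(p_k) \tag{7}$$

defines a proximal sequence. By Lemma 1 it stays at a constant positive distance from $z$.

It is classical that the orbits of a Killing field through the critical points of its length are geodesics [11]. We extend this fact to the recurrent set and combine it with Section 3.

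**Theorem 4.** *Let $X$ have exactly one singularity $z$, and let $g$ be a complete admissible metric. Suppose that $\|X\|$ is proper on $S$, as is the case if $S$ is compact or $\|X\|$ is coercive. Then at least one of the following holds.*

1. *$X$ is Hadamard-transformable.*
2. *Some nonconstant orbit in $S$ is a geodesic of $g$.*

*In particular, if for one choice of parameters all proximal sequences converge to $z$, then $X$ is Hadamard-transformable.*

*Proof.* The function $u=\frac12\|X\|^2$ is a Lyapunov function, since $Xu=\langle\nabla_XX,X\rangle$. By Lemma 1, orbits in $S$ have constant speed, so $\langle\nabla_XX,X\rangle=0$ on $S$. The symmetric part of $\nabla X$ is positive semidefinite, and therefore it annihilates $X$ on $S$. Thus

$$\operatorname{grad}u=(\nabla X)^*X=-\nabla_XX\qquad\text{on }S. \tag{8}$$

Let $c$ be an orbit in $S$. Taylor expansion of a constant speed curve in normal coordinates gives

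$$d^2(c(t),c(t+s))=s^2\|c'\|^2-\frac{s^4}{12}\|\nabla_{c'}c'(t)\|^2+O(s^5).$$

By Lemma 1 the left side does not depend on $t$. So $\|\nabla_XX\|$ is constant along $c$. By (8), if $du$ vanishes at a point of $S\setminus\{z\}$, then the orbit of that point is a geodesic, and 2 holds.

Suppose instead that $du\ne0$ on $S\setminus\{z\}$. For unit vectors $v\in\Lambda$ we have, uniformly in $v$,

$$\frac{d}{ds}u(\exp_z(sv))=s\|Av\|^2+O(s^2).$$

Since $A$ is invertible on $\Lambda$, there is $\varepsilon>0$, smaller than the injectivity radius at $z$, such that this derivative is positive for $0<s\le\varepsilon$.

Let $\alpha$ be smooth and nondecreasing, with $\alpha(s)=s$ near $0$ and $\alpha$ constant on $[\varepsilon^2/2,\infty)$. Then $W=u+\alpha(\rho)$ is a Lyapunov function. It is proper on $S$ and has a nondegenerate minimum at $z$.

By Lemmas 1 and 2, each point of $S\setminus\{z\}$ within distance $\varepsilon$ of $z$ has the form $\exp_z(sv)$ with $v$ a unit vector of $\Lambda$ and $0<s\le\varepsilon$. The radial derivative of $W$ is positive there. At the other points of $S\setminus\{z\}$ we have $dW=du\ne0$. Lemmas 4 and 3 now give 1.

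The last assertion follows from (7). □

### 5.3 Failure of Convergence in Every Admissible Metric

**Theorem 5.** *Let $n\ge4$, and let $X$ be the field of Problem 4.1, which is monotone-transformable on $\mathbb R^n$ and has exactly one singularity. Let $h$ be any admissible metric, complete or not.*

*Then some nonconstant periodic orbit $\Gamma$ of $X$ is a geodesic of $h$. For every $p_0\in\Gamma$ and all parameters $\lambda_k>0$, there is a proximal sequence that starts at $p_0$ and stays on $\Gamma$.*

*If $h$ is complete and all $\lambda_k$ exceed a constant depending on $h$, then this is the only proximal sequence starting at $p_0$, and its steps are shorter than the injectivity radius along $\Gamma$.*

*Proof.* If $h$ is complete, Proposition 1 and Theorem 4 give $\Gamma$.

In general, let $g$ be the complete admissible metric of Proposition 1, and put $f=\psi(|y|-1)+\psi(|w|)$. This is a nonnegative Lyapunov function that vanishes near $S$ and tends to infinity at infinity. By (3), the metric $h+fg$ is admissible. It is complete and equals $h$ near $S$. Its geodesic orbit in $S$ is therefore a geodesic of $h$. Formula (7) gives the proximal sequence.

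Now let $h$ be complete. By (4), every solution $p$ of $E_\lambda(p)=q\in\Gamma$ satisfies $d(p,q)\le\lambda^{-1}\max_\Gamma\|X\|$. As $\lambda\to\infty$, the map $E_\lambda$ tends to the identity in $C^1$ on compact sets. For large $\lambda$ it is therefore injective on a fixed compact neighborhood of $\Gamma$, which contains all these solutions. The last assertion follows. □

In Problem 4.2 the recurrent set is all of $M$, and a different argument is needed.

**Theorem 6.** *Let $X$ be the field of Problem 4.2. For every complete admissible metric and all parameters with $\inf_k\lambda_k>0$, some proximal sequence stays outside a neighborhood of the singularity. In particular, $X$ is not Hadamard-transformable.*

*Proof.* The flow is periodic and nonexpansive, so it consists of isometries. Hence the fixed point set $F$ of $\varphi_{2\pi/3}$ is a complete totally geodesic submanifold, and $X$ is tangent to it. We work inside $F$.

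By (4), the maps $p\mapsto\exp_p(sX(p))$, $0\le s\le1/\lambda$, form a proper homotopy from the identity to $E_\lambda$. So

$$G_k=E_{\lambda_0}\circ\dots\circ E_{\lambda_{k-1}}:F\to F$$

is proper and induces the identity on $H^3_c(F;\mathbb Z_2)$. By Lemma 7 this group contains a nonzero class $\omega$. It comes from $H^3(F,F\setminus C;\mathbb Z_2)$ for some compact set $C$.

Let $B$ be the open ball of radius $2\varepsilon$ about $0$ in $F$, with $\varepsilon$ so small that $B$ is diffeomorphic to $\mathbb R^4$. If $G_k^{-1}(C)\subset B$, then $\omega=G_k^*\omega$ comes from $H_c^3(B;\mathbb Z_2)=0$, which is impossible. So for every $k$ there is a finite proximal sequence $p_0,\dots,p_k$ with $p_0\in C$ and $p_k\notin B$.

Let $m>0$ be the minimum of $\|X\|$ on $\{\varepsilon\le d(\cdot,0)\le2\varepsilon\}$, and put

$$U=\Big\{p\in F:\ d(p,0)<\varepsilon,\ \ \|X(p)\|<\min\big(m,\ \varepsilon\inf_k\lambda_k\big)\Big\}.$$

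If $p_j\in U$, then (4) gives $d(p_{j+1},0)<2\varepsilon$ and $\|X(p_{j+1})\|\le\|X(p_j)\|<m$. It follows that $p_{j+1}\in U$. Since $U\subset B$, the finite sequences above avoid $U$.

Their $j$-th terms lie in the compact set $G_j^{-1}(C)\setminus U$. A diagonal argument gives an infinite proximal sequence in $F\setminus U$. The last assertion follows from Theorem 1, with $\lambda_k=1$. □

## 6 Conclusion

For smooth monotone problems with a unique solution, the Hadamard hypothesis of [4] is necessary up to a conformal change of metric, if the proximal iteration is to be well defined for all parameters. On $\mathbb R^n$ with $n\le3$, every monotone-transformable problem with a unique solution can be made to satisfy this hypothesis. For every $n\ge4$ there is one for which no admissible metric and no choice of parameters make all proximal sequences converge to the solution.

The sequences in Theorems 5 and 6 start at particular points, and we make no claim about the measure of the set of such points. We have not treated fields with several singularities, and we do not know whether the properness assumption can be removed from the last assertion of Theorem 4.
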